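# THE EXACT BAIRE CLASS OF SADDLE VALUES IN FENCHEL DUALITY FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

McLinden's extension of Fenchel's Duality Theorem gives inequalities for the saddle values of a dual minimax problem and sufficient conditions for its solvability. We determine how complicated exact versions of these results must be. If the dual is formed with lower or upper conjugates and has $q$ maximizing variables, its lower saddle value is a function of Baire class $q+3$ of the data. For each $q\ge1$ this is best possible, even for strongly consistent problems with a finite objective and linear equality constraints. In continuous families indexed by a circle, the parameter sets on which the dual has an optimal value, has an optimal solution, or has saddle values independent of the choice of conjugates are, as the dimensions vary, exactly the Borel sets of finite rank.

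## 1. Introduction

The optimal value of the Fenchel dual of a convex program,

$$\sup_w\{g^*(w)-f^*(A^*w)\},$$

can always be reached by two passages to the limit. It is the limit of the maxima over expanding balls. Each such maximum is upper semicontinuous in the data, and hence a limit of continuous functions. No constraint qualification is needed, and the dimension plays no part.

In 1974 McLinden [5] extended Fenchel's theory to the problems

$$\text{(I)}\qquad \underset{x\in X,\ y\in Y}{\operatorname{maximin}}\ \{K(x,y)-L(A(x,y))\},$$

$$\text{(II)}\qquad \underset{z\in Z,\ w\in W}{\operatorname{minimax}}\ \{L^*(z,w)-K^*(A^*(z,w))\}.$$

In these problems $K$ is concave-convex on $R^m\times R^n$, $L$ is convex-concave on $R^p\times R^q$, both are closed and proper, and $A=A_1\times A_2$ is linear. The feasible sets are

$$X\times Y=\operatorname{dom}K\cap A^{-1}\operatorname{dom}L,\qquad Z\times W=\operatorname{dom}L^*\cap (A^*)^{-1}\operatorname{dom}K^*.$$

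Problem (I) is *strongly consistent* when $A$ carries some point of $\operatorname{ri}\operatorname{dom}K$ into $\operatorname{ri}\operatorname{dom}L$. Theorem 2 of [5] states that in this case

$$\sup\inf\text{(I)}\le\sup\inf\text{(II)}\le\inf\sup\text{(II)}\le\inf\sup\text{(I)}.\tag{1}$$

The conjugates are determined only up to equivalence, and Lemma 1 of [5] gives a sufficient condition for their choice to be immaterial. Theorem 6 of [5] gives a sufficient condition for the existence of solutions, and McLinden points out that more general criteria are available.

Can (1) be replaced by an exact limiting formula for the dual values? Can the two sufficient conditions be made necessary and sufficient? We show that no fixed number of limits achieves either aim in all dimensions, and for the values we find the exact number required.

Call a conjugate *standard* if it is the lower or the upper conjugate, and give the data the topology of epi-convergence described in §2. Our first result needs no consistency hypothesis. *With standard conjugates, $\sup\inf\mathrm{(II)}$ is a $(q+3)$-fold iterated limit of continuous functions of the data* (Theorem 1).

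The main result is that none of these limits can be spared. *For every $q\ge1$ there is a strongly consistent problem, with a finite objective and linear equality constraints, for which $\sup\inf\mathrm{(II)}$ is not a $(q+2)$-fold iterated limit of continuous functions of a linear perturbation of the objective* (Theorem 2 and its corollary). The dual is formed with the upper conjugate and has one minimizing variable. Thus each additional maximizing multiplier costs exactly one more limit.

Knowing the primal values does not help. *A function from the circle to $[0,1]$ is the lower dual value of a continuous family of strongly consistent problems, with standard conjugates and primal values constantly $0$ and $1$, if and only if it is of finite Baire class* (Theorem 3).

There is a corresponding answer for existence and invariance. *For continuous families on the circle with standard conjugates, the sets on which* (II) *has an optimal value are exactly the Borel sets of finite rank. The same holds for optimal solutions, and for independence of the saddle values from the choice of conjugates* (Theorem 4). In contrast, the linear perturbations for which a *stable* optimal solution exists always form an $F_\sigma$ set. Indeed, [5, §7] characterizes such solutions by the Kuhn-Tucker conditions, which define a closed set.

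The growth with dimension is a feature of the generality of [5]. The earlier theory of Tynjanskii [9] essentially concerns saddle functions which are alone in their equivalence classes. When $K^*$ and $L^*$ are of that kind, we show that four limits suffice in every dimension.

The closest work on the descriptive side concerns convex Borel sets. Holický and Keleti [3] construct convex $G_\delta$ sets in $R^4$ whose extreme points form sets of arbitrarily high Borel class. The fact that Borel sets with finite-dimensional convex sections have Borel projections is, as far as we know, due to Saint Raymond [8]. It gives no finite bound on the rank and is not used here. Measuring a problem by its number of nested limits is the idea behind Hansen's solvability complexity index [2].

Several of our tools are familiar. Refinement of topologies and the coding in Lemma 4 are standard in descriptive set theory [4]. The induction in §3 resembles the facial reduction of Borwein and Wolkowicz [1]. Lemma 3 adapts two known devices: storing information on a strictly convex boundary, and writing a convex $F_\sigma$ set as the projection of a closed convex set. The two main steps here are an induction which loses only one Borel level per dimension, and a dual problem in which one minimizing variable forces the maximizer to choose a lexicographically least point.

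After the preliminaries in §2, the upper bound is proved in §§3–4 and the examples are constructed in §§5–6. The characterizations follow in §7.

## 2. Preliminaries

Convex-analytic terms are those of [6]. We put $\sup\emptyset=-\infty$, $\inf\emptyset=+\infty$ and $\dim\emptyset=-1$, and abbreviate lower and upper semicontinuous to lsc and usc. As in [5], an *optimal value* is a common finite value of $\sup\inf$ and $\inf\sup$, and an *optimal solution* is a saddle point.

By [6, Theorem 34.2], each equivalence class of closed proper convex-concave functions has a closed proper convex *generator* $f$, in terms of which its least and greatest members are

$$\underline G(a,b)=\sup_{a^*}\{\langle a,a^*\rangle-f(a^*,b)\},\qquad \overline G(a,b)=\inf_{b^*}\{f^*(a,b^*)-\langle b,b^*\rangle\}.\tag{2}$$

All members have the same effective domain, with factors

$$\operatorname{dom}_1G=\{a\mid \exists b^*,\ f^*(a,b^*)<\infty\},\qquad \operatorname{dom}_2G=\{b\mid \exists a^*,\ f(a^*,b)<\infty\}.\tag{3}$$

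We call the two members in (2) *standard*. Concave-convex functions are treated by exchanging the arguments. The standard members of a conjugate class are the lower and upper conjugates. In particular,

$$-\overline K^*(a,b)=\sup_x\inf_y\{K(x,y)-\langle x,a\rangle-\langle y,b\rangle\}.$$

Throughout, $T$ is a separable metrizable space. A family of classes indexed by $\tau\in T$ is *continuous* if $f_\tau$ and $f_\tau^*$ are each jointly lsc in $\tau$ and their arguments. By Wijsman's theorem [7, Theorem 11.34], this holds whenever $f_\tau$ is continuous for epi-convergence. Conjugation and negation of saddle functions preserve continuity, since they only permute or negate the generator's arguments or interchange $f$ and $f^*$.

A *continuous family of problems* consists of continuous families $K_\tau,L_\tau$ and a continuous matrix function $A_\tau$, in fixed dimensions. Linear perturbations of $K$ and translations of $L$ give examples. So does the space of all data with the topology of epi-convergence of generators. When standard members are used, the choice of least or greatest may differ from one function to another, but does not depend on $\tau$.

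We write $\Sigma_j,\Pi_j$ for the finite Borel classes, so that $\Sigma_1$ means open and $\Sigma_2$ means $F_\sigma$, and put $\Delta_j=\Sigma_j\cap\Pi_j$. A function $\varphi:T\to[-\infty,\infty]$ is *of class $j$* if all the sets $\{\varphi>\alpha\}$ and $\{\varphi<\alpha\}$ belong to $\Sigma_{j+1}$. By the Lebesgue-Hausdorff theorem [4, §24], this means that $\varphi$ is a $j$-fold iterated pointwise limit of continuous functions.

The following elementary facts will be used repeatedly.

**(A)** The projection to $T$ of a closed subset of $T\times R^N$ with uniformly bounded sections is closed. Hence projections of $F_\sigma$ sets are $F_\sigma$.

**(B)** Let $T'$ be obtained from $T$ by declaring countably many $\Sigma_r$ sets to be open and closed. Then $T'$ is separable metrizable, and $\Sigma_j(T')\subset\Sigma_{j+r}(T)$ for all $j\ge1$. Indeed, $T'$ embeds in $T\times\{0,1\}^{\mathbb N}$, and its open sets belong to $\Sigma_{r+1}(T)$.

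**(C)** For a nondecreasing sequence of lsc functions on a compact space, the supremum of the minima is the minimum of the supremum. The dual statement holds for usc functions.

## 3. Intersections of convex sets

An *array* on $T$ is a double sequence of closed sets $C_{ik}\subset T\times R^N$ with the following properties. The sections $C_{ik}(\tau)$ are convex, lie in the ball of radius $k$ about the origin, and increase with $k$. Their unions $C_i(\tau)=\bigcup_kC_{ik}(\tau)$ decrease with $i$.

**LEMMA 1.** *If an array satisfies $\dim C_1(\tau)\le d$ for all $\tau$, then*

$$E=\Big\{\tau\ \Big|\ \bigcap_iC_i(\tau)\ne\emptyset\Big\}\in\Delta_{d+4}(T).$$

*Proof.* We use induction on $d$, for all $T$ and $N$ at once. For $d=-1$ the set $E$ is empty. For $d=0$ it is the set where every $C_i(\tau)$ is nonempty, which is $\Pi_3$ by (A).

Let $d\ge1$. We may suppose $N\ge d$. For each coordinate projection $\pi:R^N\to R^d$, the set of $\tau$ for which $\pi$ is injective on $C_1(\tau)$ is $\Pi_2$ by (A). These finitely many sets cover $T$, and on each of them the projected array defines the same $E$. We may therefore assume $N=d$.

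*Two refinements of $T$.* Let an index $\nu$ consist of a pair $(i,k)$, a vector $e$ which is a coordinate unit vector or its negative, and $d$ affinely independent rational points $r_1,\dots,r_d$ of $e^\perp$. The functions

$$\lambda_{\nu j}(\tau)=\inf\{\lambda\mid r_j+\lambda e\in C_{ik}(\tau)\}$$

are lsc, and the set $T_\nu$ where all $d$ of them are finite is closed. For $\tau\in T_\nu$, let $H_\nu(\tau)$ be the hyperplane through the points $r_j+\lambda_{\nu j}(\tau)e$.

Form $T'$ by declaring the sets $\{\lambda_{\nu j}>\alpha\}$, $\alpha$ rational, to be open and closed. The $\lambda_{\nu j}$ become continuous, so each $H_\nu$ has closed graph in $T'\times R^d$.

Form $T''$ by doing the same, in addition, with the $\Sigma_2(T)$ sets $\{\tau\mid C_i(\tau)\cap O\neq\emptyset\}$, where $O$ is an open box with rational or infinite endpoints. Put

$$F(\tau)=\bigcap_i\operatorname{cl}C_i(\tau).$$

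A point lies outside $F(\tau)$ exactly when some box containing it misses some $C_i(\tau)$. Thus $F$ has closed graph in $T''\times R^d$. By (B),

$$\Sigma_j(T')\subset\Sigma_{j+1}(T),\qquad \Sigma_j(T'')\subset\Sigma_{j+2}(T).\tag{4}$$

*Reduction of the dimension.* Define

$$P_i=\{\tau\mid\dim(C_i(\tau)\cap F(\tau))\le d-2\},\qquad Q_\nu=\{\tau\in T_\nu\mid F(\tau)\subset H_\nu(\tau)\}.$$

The first condition fails when $C_i\cap F$ contains $d$ affinely independent points. On $T_\nu$, the second fails when $F$ contains a point off $H_\nu$. By (A), both sets belong to $\Pi_2(T'')\subset\Pi_4(T)$.

On $P_i$, with the topology of $T''$, the array $(C_{i'k}\cap F)_{i'\ge i}$ has dimension at most $d-2$ and defines the same $E$. On $Q_\nu$, with the topology of $T'$, the array $(C_{ik}\cap H_\nu)$ has dimension at most $d-1$ and defines the same $E$. By induction and (4), the intersections of each $P_i$ and $Q_\nu$ with $E$ and with its complement belong to $\Sigma_{d+4}(T)$. If $U$ denotes the union of all the $P_i$ and $Q_\nu$, it follows that

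$$U\in\Sigma_5(T),\qquad U\cap E,\ U\setminus E\in\Sigma_{d+4}(T).\tag{5}$$

*The remaining parameters.* We claim that

$$T\setminus U\subset E_0:=\Big\{\tau\ \Big|\ \bigcap_i\operatorname{int}C_i(\tau)\ne\emptyset\Big\}.\tag{6}$$

Fix $\tau\notin U$ and omit it from the notation. Since $\tau\notin P_1$, there is a point $x\in\operatorname{ri}F$. Suppose $x\notin\operatorname{int}C_i$. Then some nonzero linear function $\xi$ satisfies $\xi\ge\xi(x)$ on $C_i$, and hence on $F$. Because $x\in\operatorname{ri}F$, the hyperplane $H=\{\xi=\xi(x)\}$ contains $F$.

Since $\tau\notin P_i$, some $C_{ik}\cap H$ has dimension $d-1$. Choose $e$ with $\xi(e)>0$, and choose $r_1,\dots,r_d$ in the projection of $C_{ik}\cap H$ to $e^\perp$. For the resulting index $\nu$ we have $H_\nu=H$, so $\tau\in Q_\nu$. This contradiction proves (6).

By (5) and (6), the complement of $E$ is $\Sigma_{d+4}$. If $d\ge2$, so is $E=(U\cap E)\cup(T\setminus U)$, because $\Pi_5\subset\Sigma_6$.

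If $d=1$, use instead $E=(U\cap E)\cup E_0$. The endpoints $\alpha_i=\inf C_i$ and $\beta_i=\sup C_i$ are continuous on $T''$. A parameter belongs to $E_0$ exactly when either $\sup_i\alpha_i<\inf_i\beta_i$, or for every $i$ there is a $j$ with $\alpha_i<\alpha_j<\beta_j<\beta_i$. These conditions are $\Sigma_2(T'')$ and $\Pi_2(T'')$, respectively. Hence $E_0\in\Sigma_5(T)$, which completes the induction. ∎

## 4. An upper bound for the saddle values

**THEOREM 1.** *In a continuous family of problems formed with standard members, the functions*

$$\sup\inf\mathrm{(II)},\qquad \inf\sup\mathrm{(II)},\qquad \sup\inf\mathrm{(I)},\qquad \inf\sup\mathrm{(I)}$$

*are of classes $q+3$, $p+3$, $m+3$ and $n+3$, respectively.*

We first put the two kinds of standard member in a common form.

**LEMMA 2.** *Let $G_\tau$ be a standard member of a continuous family of convex-concave classes. There are functions $h_{ik}(\tau,a,b)<+\infty$ which are jointly usc, lsc in $a$, concave in $b$, and nondecreasing in $k$, such that $h_i=\sup_kh_{ik}$ decreases to $G_\tau$. Moreover, $h_i(\tau,a,b)>-\infty$ whenever $b\in\operatorname{dom}_2G_\tau$. For the greatest member, $h_i$ can be taken usc in $b$.*

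*Proof.* For the least member take

$$h_{ik}(\tau,a,b)=\max_{|a^*|\le k}\{\langle a,a^*\rangle-f_\tau(a^*,b)\}.$$

For the greatest, choose continuous real functions $g_k$ increasing to the lsc function $(\tau,a,b^*)\mapsto f^*_\tau(a,b^*)$, and take

$$h_{ik}(\tau,a,b)=\min_{|b^*|\le i}\{g_k(\tau,a,b^*)-\langle b,b^*\rangle\}.$$

By (C), $h_i$ is then the same minimum with $f_\tau^*$ in place of $g_k$. The assertions follow from (2) and (3). ∎

*Proof of Theorem 1.* After exchanging arguments or changing signs, each of the four values has the form of the first. We therefore consider

$$\ell(\tau)=\sup_{w\in W_\tau}\inf_{z\in Z_\tau}J_\tau(z,w),\qquad J_\tau=L_\tau^*+(-K_\tau^*)A_\tau^*.$$

Apply Lemma 2 to $L^*_\tau$ and $-K_\tau^*$. Compose the approximants of the latter with $A_\tau^*$, add those of the former, and call the sums $h_{ik}(\tau,z,w)$. They have the same semicontinuity and concavity properties. For $w\in W_\tau$, the functions $h_i=\sup_kh_{ik}$ are nowhere $-\infty$ and decrease with $i$, and their limit is $J_\tau(z,w)$ when $z\in Z_\tau$.

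In (3), bound the norms of both variables and the function value by the same integer. This expresses the graphs of $Z_\tau$ and $W_\tau$ as increasing unions of closed sets $Z^i$ and $W^k$, whose sections are convex and lie in the balls of radii $i$ and $k$. Choose a continuous $\rho_i\ge0$ on $T\times R^p$ with zero set $Z^i$, and put

$$\psi_{ik}(\tau,w)=\begin{cases}\min_{|z|\le i}\{h_{ik}(\tau,z,w)+k\rho_i(\tau,z)\}&\text{if }(\tau,w)\in W^k,\\-\infty&\text{otherwise.}\end{cases}$$

These functions are jointly usc, concave in $w$, and nondecreasing in $k$. Let $\psi_i=\sup_k\psi_{ik}$. Then $\psi_i=-\infty$ off $W_\tau$, while (C) gives

$$\psi_i(\tau,w)=\inf_{z\in Z^i(\tau)}h_i(\tau,z,w)\qquad(w\in W_\tau).\tag{7}$$

Thus $\psi_i$ decreases with $i$, and $\ell(\tau)=\sup_w\inf_i\psi_i(\tau,w)$.

For rational $\beta$, the sets $C_{ik}=\{\psi_{ik}\ge\beta+1/k\}$ form an array in $R^q$, with $C_i=\{\psi_i>\beta\}$. By Lemma 1 the associated set $E_\beta$ is $\Delta_{q+4}$. Since $\{\ell>\beta\}\subset E_\beta\subset\{\ell\ge\beta\}$, we have

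$$\{\ell>\alpha\}=\bigcup_{\beta>\alpha}E_\beta,\qquad \{\ell<\alpha\}=\bigcup_{\beta<\alpha}(T\setminus E_\beta).$$

Both sets are $\Sigma_{q+4}$. ∎

**COROLLARY.** *If, in a continuous family, $K_\tau^*$ and $L_\tau^*$ are always the only members of their classes, then both saddle values of* (II) *are of class $4$.*

*Proof.* Regard $L^*$ and $-K^*$ as greatest members. By (7), each $\psi_i(\tau,\cdot)$ is usc on $W_\tau$. Hence (C) gives

$$\ell(\tau)=\sup_j\,\inf_i\,\sup_k\,\sup_{w\in W^j(\tau)}\psi_{ik}(\tau,w).$$

The innermost supremum is usc in $\tau$, and so of class 1. Each of the other three operations adds at most one to the class. The upper value is treated symmetrically. ∎

## 5. Dual problems with a prescribed objective

From now on $\Theta$ is the unit circle in $R^2$. Given a finite concave-convex function $K$ on $R^2\times R^{2+q}$, write $x=(\sigma,\zeta)$ and $y=(\eta,v)$, with $\eta\in R^2$ and $v\in R^q$. For $t\in\Theta$ consider

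$$(\mathrm I_t)\qquad \operatorname{maximin}\ \{K(x,y)-\langle t,\eta\rangle\}\quad\text{subject to }\zeta=0,\ v=0.$$

This is (I) with $A(x,y)=(\zeta,v)$, $\operatorname{dom}L=\{0\}\times\{0\}$ and $L(0,0)=0$. The family is continuous, and every member is strongly consistent. Since $L^*=0$, the dual $(\mathrm{II}_t)$ formed with the upper conjugate has objective

$$J_t(z,w)=-\overline K^*((0,z),(t,w)),\qquad z\in R,\ w\in R^q.$$

We write $\overline J_t$ for the objective formed with the lower conjugate. Every other choice gives an objective between $J_t$ and $\overline J_t$, on the same feasible set.

**LEMMA 3.** *Let $S$ be a σ-compact set of points $(t,w,\zeta,\beta)\in\Theta\times[0,1]^q\times[0,1]\times[0,1]$ with nonempty sections $S(t)$. Then $K$ can be chosen so that, for every $t\in\Theta$:*

(a) *$Z_t=R$, the set $W_t$ is the projection of $\operatorname{conv}S(t)$ to $R^q$, and*

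$$J_t(z,w)=\sup\{\beta-\zeta z\mid(w,\zeta,\beta)\in\operatorname{conv}S(t)\};$$

(b) *$\overline J_t(0,w)\le1$ for all $w$;*

(c) *$\sup\inf(\mathrm I_t)=\sup\{\beta\mid\exists w,\ (w,0,\beta)\in\operatorname{conv}S(t)\}$, and $\inf\sup(\mathrm I_t)\le1$.*

*Proof.* Write $S=\bigcup_{k\ge1}S_k$ with $S_k$ compact. Let $\Gamma\subset R^2\times R^{2+q}\times R$ be the closed convex hull of the following points $(x,b,\beta)$:

(i) $((k,\zeta),(t,w),\beta)$, where $(t,w,\zeta,\beta)\in S_k$;

(ii) $(x,0,-|x|^2)$, where $x\in R^2$.

On $\Gamma$ the coordinate $b$ is bounded, $\beta\le1$, and every $x$ occurs. Hence $\Phi(x,b)=\sup\{\beta\mid(x,b,\beta)\in\Gamma\}$ is closed proper concave, and

$$K(x,y)=\sup_b\{\Phi(x,b)+\langle b,y\rangle\}$$

is finite and concave-convex. Biconjugation gives $\inf_y\{K(x,y)-\langle b,y\rangle\}=\Phi(x,b)$. Therefore

$$-\overline K^*(a,b)=\sup\{\beta-\langle x,a\rangle\mid(x,b,\beta)\in\Gamma\}.\tag{8}$$

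Fix $t\in\Theta$. Every $(w,\zeta,\beta)\in\operatorname{conv}S(t)$ yields a point $((\sigma,\zeta),(t,w),\beta)\in\Gamma$ for some $\sigma$. Conversely, we claim that

$$((\sigma,\zeta),(t,w),\beta)\in\Gamma\ \Longrightarrow\ (w,\zeta,\beta')\in\operatorname{conv}S(t)\text{ for some }\beta'\ge\beta.\tag{9}$$

By Carathéodory's theorem, the point on the left is a limit of convex combinations of a fixed number of points of types (i) and (ii). Pass to a subsequence along which each term has a fixed type and a convergent weight $\lambda$, and the coordinates other than $k$ of each term of type (i) converge.

Since $|t|=1$, the weights of type (ii) tend to zero. Convergence of the last coordinate bounds $\lambda|x|^2$ for these terms, so $\lambda x\to0$. Convergence of the coordinate $\sigma$ now bounds $\lambda k$ for the terms of type (i).

A term with positive limiting weight therefore has bounded $k$, and its remaining coordinates converge to a point of $S$. That point lies over $t$, because $t$ is an extreme point of the disc. In the limit, the other terms contribute zero to $(w,\zeta)$ and at most zero to $\beta$. This proves (9).

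The formula for $J_t$ and the description of $W_t$ follow from (8) and (9). On $\Gamma$ we have $\beta-\zeta z\le\max\{1+|z|,z^2/4\}$, so $Z_t=R$. This proves (a). At $a=0$ the function (8) is at most 1, and so is its concave closure in $b$. This proves (b).

Finally, $t'\mapsto\sup_w\Phi((\sigma,0),(t',w))$ is closed proper concave, since $b$ is bounded on $\Gamma$. Biconjugation gives

$$\inf_\eta\{K((\sigma,0),(\eta,0))-\langle t,\eta\rangle\}=\sup_w\Phi((\sigma,0),(t,w)).$$

Taking the supremum over $\sigma$ and using (9) yields the equality in (c). The choice $\eta=0$ yields the inequality. ∎

## 6. Sharpness of the bound

**THEOREM 2.** *Let $q\ge1$, and let $\varphi:\Theta\to[0,1]$ satisfy $\{\varphi\ge\beta\}\in\Pi_{q+3}$ for every $\beta$. There is a finite concave-convex $K$ on $R^2\times R^{2+q}$ such that, for all $t\in\Theta$,*

$$\sup\inf(\mathrm{II}_t)=\varphi(t),\qquad\inf\sup(\mathrm{II}_t)=1,$$

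*and the following conditions are equivalent:*

(i) *$\varphi(t)=1$;*

(ii) *$(\mathrm{II}_t)$ has an optimal value;*

(iii) *$(\mathrm{II}_t)$ has an optimal solution;*

(iv) *the lower and upper saddle values of the dual do not depend on the choice of conjugates.*

The next lemma removes $q$ Borel levels from $\varphi$ by $q$ lsc substitutions.

**LEMMA 4.** *For such a function $\varphi$ there are lsc functions $\theta_1:\Theta\to[0,\frac12]$ and $\theta_2,\dots,\theta_q:[0,1]\to[0,\frac12]$, and functions $\varphi_i:[0,1]\to[0,1]$, such that each set $\{(r,\beta)\mid0\le\beta\le\varphi_i(r)\}$ is σ-compact and*

$$\varphi=\lim_i\ \varphi_i\circ\theta_q\circ\cdots\circ\theta_1.$$

*Proof.* Consider countably many $\Sigma_{j+1}$ subsets of a metric space, where $j\ge1$. They arise from countably many $F_\sigma$ sets by $j-1$ rounds of forming countable unions of complements. List the closed sets making up these $F_\sigma$ sets as $F_1,F_2,\dots$, and put

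$$\theta(t)=\sum_{k:\ t\notin F_k}3^{-k}.$$

This function is lsc, with values in $[0,\frac12]$. The map $(\epsilon_k)\mapsto\sum\epsilon_k3^{-k}$ is a topological embedding of $\{0,1\}^{\mathbb N}$. Hence each $F_k$, and so each of the $F_\sigma$ sets, is the preimage under $\theta$ of an open subset of $[0,1]$. The given sets are therefore preimages of $\Sigma_j$ sets, and their complements are preimages of $\Pi_j$ sets.

Apply this $q$ times, starting with the sets $\{\varphi\ge\beta\}$ for rational $\beta\in[0,1]$. We obtain $\theta_1,\dots,\theta_q$ and $\Pi_3$ sets $B_\beta\subset[0,1]$ such that, for $r=\theta_q\circ\cdots\circ\theta_1(t)$,

$$\varphi(t)\ge\beta\iff r\in B_\beta.$$

Write $B_\beta$ as a decreasing intersection of σ-compact sets $B_{\beta i}$. We may take $B_{0i}=[0,1]$. Let $D_i$ be finite sets containing 0 and increasing to the rationals of $[0,1]$. Define $\varphi_i(r)$ as the largest $\beta\in D_i$ such that $r\in B_{\beta' i}$ for all $\beta'\in D_i$ with $\beta'\le\beta$.

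This function has finitely many values and σ-compact upper level sets, which gives the required σ-compactness. Now let $r$ correspond to $t$ as above, and let $\beta\in[0,1]$ be rational. If $\beta\le\varphi(t)$, then $\varphi_i(r)\ge\beta$ for large $i$. If $\beta>\varphi(t)$, then $r\notin B_{\beta i}$ and $\varphi_i(r)<\beta$ for large $i$. Thus $\varphi_i(r)\to\varphi(t)$. ∎

*Proof of Theorem 2.* With the convention $w_0=t$, let

$$U_i=\{(t,w)\in\Theta\times[0,1]^q\mid 0\le w_j-\theta_j(w_{j-1})<1/i\ \text{ for }j=1,\dots,q\}.$$

Let $S$ consist of all points $(t,w,1/i,\beta)$ such that $i\ge1$, $(t,w)\in U_i$, and

$$\text{either}\quad 0\le\beta\le\varphi_i(w_q),\qquad\text{or}\quad\beta=1\ \text{ and }\ w_1>\theta_1(t).$$

The functions $w_j-\theta_j(w_{j-1})$ are usc. Hence $U_i$ is the intersection of a closed set and an open set, and $\{w_1>\theta_1(t)\}$ is $F_\sigma$. Thus $S$ is σ-compact.

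For $t\in\Theta$, define $c=(c_1,\dots,c_q)$ by $c_0=t$ and $c_j=\theta_j(c_{j-1})$. This point belongs to every $U_i(t)$, so $S(t)\neq\emptyset$. Take $K$ from Lemma 3, and fix $t$.

*The lower value.* Consider a convex combination with positive weights,

$$(w,\zeta,\beta)=\sum_s\lambda_s(w^s,1/i_s,\beta_s),\qquad (w^s,1/i_s,\beta_s)\in S(t).$$

If every $w^s$ agrees with $c$ in its first $j-1$ coordinates, then

$$0\le w_j^s-c_j<1/i_s\quad\text{for all }s.\tag{10}$$

If also $w_j=c_j$, it follows that $w^s_j=c_j$ for all $s$. By induction, (10) holds whenever $w$ agrees with $c$ in its first $j-1$ coordinates.

In particular, $w=c$ forces $w^s=c$ for all $s$. By Lemma 3(a),

$$J_t(z,c)=\sup_i\{\varphi_i(c_q)-z/i\}.$$

Since $\varphi_i(c_q)\to\varphi(t)$, this is at least $\varphi(t)$ for every $z$, and it tends to $\varphi(t)$ as $z\to+\infty$.

Now let $w\in W_t$ differ from $c$, first in coordinate $j$. By (10), the number $\delta=w_j-c_j$ is positive, and $\zeta>\delta$ in every combination representing $w$. Hence $J_t(z,w)\le1-\delta z$ for $z\ge0$. We have shown that

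$$\inf_zJ_t(z,w)=\begin{cases}\varphi(t)&\text{if }w=c,\\-\infty&\text{if }w\in W_t\setminus\{c\}.\end{cases}\tag{11}$$

So the lower value is $\varphi(t)$.

*The upper value.* Define $u^i\in U_i(t)$ by $u^i_1=c_1+1/(2i)$ and $u^i_j=\theta_j(u^i_{j-1})$ for $j\ge2$. Then $(u^i,1/i,1)\in S(t)$, so

$$J_t(z,u^i)\ge1-z/i.\tag{12}$$

Thus $\sup_wJ_t(z,w)\ge1$ for every $z$. Since $J_t(0,\cdot)\le1$, the upper value is 1.

*The equivalences.* The values just found show that (i) and (ii) are equivalent, and (iii) always implies (ii). Under (i), formula (11) gives $J_t(0,w)\le1\le J_t(z,c)$ for all feasible $z,w$. Hence $(0,c)$ is a saddle point, and (iii) holds.

For (iv), let $u$ be a cluster point of $(u^i)$. Its coordinates lie in $[0,\frac12]$, and $u_j\ge\theta_j(u_{j-1})$ by lower semicontinuity, where $u_0=t$. Thus $u\in U_1(t)\subset W_t$. By (2), $\overline J_t$ is usc in $w$, so (12) gives $\overline J_t(z,u)\ge1$ for all $z$. Together with Lemma 3(b), this shows that both saddle values of $\overline J_t$ equal 1. Every choice of conjugates gives an objective between $J_t$ and $\overline J_t$. The saddle values are therefore independent of the choice exactly when $\varphi(t)=1$. ∎

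**COROLLARY.** *For every $q\ge1$, the class $q+3$ in Theorem 1 cannot be lowered, even for the strongly consistent problems $(\mathrm I_t)$, which have $p=1$, $m=2$ and $n=q+2$.*

*Proof.* The circle contains a set in $\Pi_{q+3}\setminus\Sigma_{q+3}$ [4, Theorem 22.4]. Its characteristic function satisfies the hypothesis of Theorem 2 and is not of class $q+2$. ∎

Since $(\mathrm{II}_t)$ is itself a problem of the form (I), with $L$ translated by $t$, the bound $m+3$ is also best possible for each $m\ge1$, when the other dimensions are unrestricted and no qualification is imposed. Changing signs gives the corresponding conclusions for the upper values.

## 7. Values, existence and invariance

We first describe what can happen inside the inequalities (1) while their outer terms stay fixed.

**THEOREM 3.** *A function $\varphi:\Theta\to[0,1]$ is of finite Baire class if and only if there is a continuous family of strongly consistent problems on $\Theta$, with standard conjugates, for which the four terms of* (1) *are*

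$$0,\qquad\varphi(t),\qquad1,\qquad1.$$

*If $\varphi$ is of class $j\ge3$, the family can be taken in the form $(\mathrm I_t)$ with $q=j-1$.*

*Proof.* Theorem 1 shows that any function arising in this way has finite class.

Conversely, let $\varphi$ be of class $j\ge3$. Then the hypothesis of Theorem 2 holds with $q=j-2$. Take $S$ and $J_t$ from its proof, and apply Lemma 3, with one more multiplier, to

$$S'=\{(t,(1,w),\zeta,\beta)\mid(t,w,\zeta,\beta)\in S\}\ \cup\ (\Theta\times\{0\}).$$

The points of $\operatorname{conv}S'(t)$ are the multiples $\lambda((1,w),\zeta,\beta)$ with $0\le\lambda\le1$ and $(w,\zeta,\beta)\in\operatorname{conv}S(t)$. The new dual objective therefore satisfies

$$J'_t(z,\lambda(1,w))=\lambda J_t(z,w),$$

and its saddle values are still $\varphi(t)$ and 1. Since $\zeta>0$ on $\operatorname{conv}S(t)$, Lemma 3(c) shows that the lower primal value is 0. The upper primal value is at most 1 by Lemma 3(c), and at least 1 by (1). ∎

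**THEOREM 4.** *Fix one of the following properties:*

(a) (II) *has an optimal value;*

(b) (II) *has an optimal solution;*

(c) *the saddle values of* (II) *are unchanged when the conjugates are replaced by equivalent functions.*

*A subset of $\Theta$ is the set of parameters having this property, in some continuous family with standard conjugates, if and only if it is Borel of finite rank. For $q\ge1$, every $\Pi_{q+3}$ set occurs for all three properties at once in a family $(\mathrm I_t)$ with $q$ maximizing multipliers.*

*Proof.* Applying Theorem 2 to characteristic functions proves the last assertion, and with it the realization of every set of finite rank.

Conversely, (a) defines a set of finite rank by Theorem 1. The saddle values are monotone in the objective, so (c) holds exactly when they agree for the least and greatest objectives. Both are formed with standard conjugates, and Theorem 1 applies again.

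Property (b) holds exactly when (a) holds and both outer extrema are attained. Work on the set where (a) holds, with the notation of §4. Declare the sets $\{\ell>\alpha\}$, $\alpha$ rational, to be open and closed. This makes $\ell$ continuous, and by (B) it changes Borel ranks by only a finite amount. The sets

$$C_{ik}=\{(\tau,w)\mid\psi_{ik}(\tau,w)\ge\ell(\tau)-1/i+1/k\}$$

now form an array, and $\bigcap_iC_i(\tau)$ consists of the points $w$ attaining the lower value. By Lemma 1, attainment defines a set of finite rank. The same argument applies to the upper value. ∎

Consequently, no criterion built from open or closed conditions on the data by a bounded number of countable quantifiers is necessary and sufficient for (a), (b) or (c) in all dimensions. This remains true when the primal problem is required to be strongly consistent, with a finite objective and linear equality constraints.
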